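\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[problem]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[problem]{Theorem}
\newtheorem{lemma}[problem]{Lemma}
\newtheorem{corollary}[problem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rob}{Robust $q$-MSMC}

\title{A Short Hardness Proof for Robust Multicovers\\ with Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Robust $q$-Multiset Multicover, suppliers of capacity $q$ have to be placed so that they can serve every demand vector that lies in a given box and respects a budget. Krumke, Schmidt and Streicher proved that this problem is strongly NP-hard for every fixed positive integer $q$.

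We give a proof of a few lines: on the incidence graph of a graph, with budget one, the problem is Vertex Cover. The proof treats both formulations of the problem directly from their definitions.

The same bipartite graph yields short proofs that the non-robust problem with $q\geq3$ and the separation problem are strongly NP-complete. After a small extension it also shows that the robust problem is $\Sigma_2^p$-complete.
\end{abstract}

\section{Introduction}

A covering problem asks for few resources that together meet a given demand. In \emph{$q$-Multiset Multicover} the resources are suppliers, each of which is stationed at a location and serves at most $q$ clients from adjacent regions. Krumke, Schmidt and Streicher~\cite{KSS} proposed this model for the placement of emergency doctors.

In the robust version the suppliers are placed first and the demand is revealed afterwards, as in adjustable robust optimization~\cite{BGGN}. The demand of each region ranges over an interval, and a budget $\Gamma$ limits the total, in the spirit of~\cite{BS}. The main theorem of~\cite{KSS}, Theorem~14 there, states that the robust version is strongly NP-hard for every fixed $q$.

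The proof in~\cite{KSS} starts from \emph{Dominating Set}. It encodes closed neighborhoods on two copies of the vertex set, evaluates a formula for the worst demand of a set of regions, and distinguishes in both directions whether a vertex is dominated by itself or by a neighbor. This settles the set formulation of the problem. The assignment formulation is then reached through the Max-Flow-Min-Cut Theorem. Two further constructions, from \emph{Exact Cover by 3-sets} and from \emph{Knapsack}, deal with the non-robust problem and with separation.

The model was developed further in~\cite{BCSS,Schmidt,Streicher}. In a separate line of work, Chaplick, Gutowski and Krawczyk~\cite{CGK} proved that \emph{Defensive Domination} and its multiset variant are $\Sigma_2^p$-complete. The multiset variant is a special case of the robust problem with $q=1$.

In this note the locations are the vertices of a graph and the regions are its edges. We keep the choice of unit demands and $\Gamma=1$, which is due to~\cite{KSS}. Each nonzero scenario then amounts to one constraint of \emph{Vertex Cover}, and the theorem follows without the doubled graph, the demand formula or any flow argument. The original proof is already elementary, so the gain consists in removing these steps and in having one construction for all three hardness results. For separation we obtain strong NP-completeness, which a reduction from \emph{Knapsack} does not give. We were not able to compare with the full texts of~\cite{BCSS,Schmidt,Streicher}, and we claim no priority for the observation that budget one leads to a hitting set problem.

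Section~\ref{sec:nonrobust} introduces the notation and classifies the non-robust problem. Section~\ref{sec:robust} proves the main theorem and needs only the notation and the displayed systems of Section~\ref{sec:nonrobust}. Section~\ref{sec:separation} contains the results on separation and $\Sigma_2^p$-completeness.

\section{Definition and classification of the non-robust version}
\label{sec:nonrobust}

Throughout, $q\in\Z_{>0}$ is fixed and $G=(I\cup J,E)$ is a bipartite graph on \emph{locations} $I$ and \emph{regions} $J$. We write $N(\cdot)$ for neighborhoods in $G$ and abbreviate $\sum_{i\in T}x_i$ by $x(T)$.

There are two ways to say that suppliers $x\in\Z_{\geq0}^I$ can serve a demand $d\in\Z_{\geq0}^J$. The \emph{assignment formulation} asks for numbers $y_{ij}\geq0$ on the edges of $G$ with
\begin{equation}\label{eq:assign}
\sum_{i\in N(j)}y_{ij}\geq d_j\quad\forall j\in J,
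\qquad
\sum_{j\in N(i)}y_{ij}\leq q\,x_i\quad\forall i\in I.
\end{equation}
The \emph{set formulation} requires
\begin{equation}\label{eq:set}
q\,x(N(S))\geq d(S)\quad\forall S\subseteq J.
\end{equation}
The two are equivalent~\cite[Lemma~4]{KSS}, but none of our proofs uses this.

\begin{problem}[$q$-Multiset Multicover ($q$-MSMC)]
\mbox{}\\
\textbf{Instance:} A bipartite graph $G=(I\cup J,E)$, a demand $d\in\Z_{\geq0}^J$ and $B\in\Z_{>0}$.\\
\textbf{Question:} Does \eqref{eq:assign} have a non-negative integral solution $(x,y)$ with $x(I)\leq B$?
\end{problem}

An instance of \emph{Vertex Cover} is a simple graph $H=(V,F)$ with $F\neq\emptyset$ and an integer $1\leq K\leq|V|$. The question is whether some set of at most $K$ vertices meets every edge. Passing from a set to its indicator vector, and from a vector to its support, shows that this is the question whether
\begin{equation}\label{eq:vc}
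x\in\Z_{\geq0}^V,\qquad x(V)\leq K,\qquad x_u+x_v\geq1\quad\forall uv\in F
\end{equation}
has a solution. The problem is NP-complete~\cite{Karp}, even for graphs of maximum degree three~\cite{GJS}.

The \emph{incidence graph} of $H$ has locations $I=V$ and regions $J=F$, and the region $uv$ is adjacent to $u$ and $v$.

\begin{theorem}[{\cite[Theorem~8]{KSS}}]
For every fixed $q\geq3$, $q$-MSMC is strongly NP-complete.
\end{theorem}

\begin{proof}
A solution $(x,y)$ has entries at most $qB$ and is thus a certificate of polynomial size. For hardness, take the incidence graph of a graph $H$ of maximum degree three, all demands equal to one, and $B=K$. Then \eqref{eq:assign} implies $q(x_u+x_v)\geq1$ for each edge $uv$, so every solution satisfies~\eqref{eq:vc}. Conversely, if $x$ satisfies~\eqref{eq:vc}, then $y_{ve}=x_v$ satisfies~\eqref{eq:assign}, because each vertex $v$ lies in at most $3\leq q$ edges.
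\end{proof}

\section{Definition and classification of the robust version}
\label{sec:robust}

Given $a,b\in\Z_{\geq0}^J$ with $a\leq b$ and an integer $\Gamma$, the \emph{scenarios} are the elements of
\[
\mathcal U=\{\xi\in\Z^J\colon a\leq\xi\leq b,\ \xi(J)\leq\Gamma\}.
\]
We impose the normalization used in~\cite{KSS}.

\begin{assumption}\label{ass}
We have $a(J)\leq\Gamma\leq b(J)$, and $b_j+a(J\setminus\{j\})\leq\Gamma$ for all $j\in J$.
\end{assumption}

\begin{problem}[\Rob]\label{prob:robust}
\mbox{}\\
\textbf{Instance:} A bipartite graph $G=(I\cup J,E)$, data $a,b,\Gamma$ satisfying Assumption~\ref{ass}, and $B\in\Z_{>0}$.\\
\textbf{Question:} Is there $x\in\Z_{\geq0}^I$ with $x(I)\leq B$ that can serve every $\xi\in\mathcal U$?
\end{problem}

Here ``serve'' may refer to~\eqref{eq:set}, or to~\eqref{eq:assign} with $y$ depending on $\xi$. These two readings are Problems~10 and~11 of~\cite{KSS}.

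\begin{theorem}[{\cite[Theorem~14]{KSS}}]\label{thm:main}
For every fixed $q\in\Z_{>0}$, both formulations of \Rob\ are strongly NP-hard.
\end{theorem}

\begin{proof}
Given an instance $(H,K)$ of \emph{Vertex Cover}, take the incidence graph of $H$ with $a\equiv0$, $b\equiv1$, $\Gamma=1$ and $B=K$. Assumption~\ref{ass} holds and no number exceeds $|V|$. The zero scenario requires nothing. Apart from it there is one scenario for each edge $e=uv$, consisting of a single client in $e$.

This client can be served if and only if $x_u+x_v\geq1$. Indeed, both \eqref{eq:assign} and \eqref{eq:set} imply $q(x_u+x_v)\geq1$. Conversely, let $x_u\geq1$, say. Then \eqref{eq:assign} holds with $y_{ue}=1$ and all other entries zero, and \eqref{eq:set} holds because $u\in N(S)$ whenever $e\in S$.

Hence the instance asks exactly for a solution of~\eqref{eq:vc}.
\end{proof}

\begin{remark}
Even the hardness of \emph{Vertex Cover} can be dispensed with. For any $G$, the same argument shows that with these $a,b,\Gamma$ a vector $x$ serves all scenarios if and only if its support meets every $N(j)$. Now apply the standard encoding of satisfiability as a hitting set problem. For a CNF formula in $n$ variables, let the locations be the $2n$ literals. Let the regions be the clauses and the $n$ pairs $\{z,\neg z\}$, each adjacent to the literals it contains, and put $B=n$. The sets of at most $n$ literals that meet all regions are exactly the satisfying assignments. So Theorem~\ref{thm:main} follows from Cook's theorem~\cite{Cook} alone.
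\end{remark}

\section{Separation and exact complexity of the robust version}
\label{sec:separation}

With a larger budget, the incidence graph detects cliques. We work with the set formulation. All instances constructed below have $a\equiv0$. The largest demand of a set $S$ is then $\min\{b(S),\Gamma\}$, so $x$ serves every scenario if and only if
\begin{equation}\label{eq:robust}
q\,x(N(S))\geq\min\{b(S),\Gamma\}\quad\forall S\subseteq J.
\end{equation}

\begin{problem}[Separation for \Rob]\label{prob:sep}
\mbox{}\\
\textbf{Instance:} $G,a,b,\Gamma$ as in Problem~\ref{prob:robust} and a vector $x\in\Z_{\geq0}^I$.\\
\textbf{Question:} Are there $S\subseteq J$ and $\xi\in\mathcal U$ with $q\,x(N(S))<\xi(S)$?
\end{problem}

The next lemma is a weighted form of a known counting argument, used to show that small sets violating Hall's condition are hard to find, cf.~\cite{GKOSS}. For an integer $k\geq3$ put
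\[
c=\binom k2-1\qquad\text{and}\qquad g=ck+1.
\]

\begin{lemma}\label{lem:clique}
In the incidence graph of $H=(V,F)$, a set $S\subseteq F$ satisfies $c\,|N(S)|<\min\{k|S|,g\}$ if and only if it is the edge set of a $k$-clique.
\end{lemma}

\begin{proof}
For the edge set of a $k$-clique the two sides are $ck$ and $ck+1$. Conversely, assume the inequality and let $n=|N(S)|$. Then $0<n\leq k$. From $cn<k|S|\leq k\binom n2$ we get $k(n-1)>2c=k(k-1)-2$, which forces $n=k$. Now $ck<k|S|$ gives $|S|\geq\binom k2$.
\end{proof}

\begin{corollary}
For every fixed $q\in\Z_{>0}$, Problem~\ref{prob:sep} is strongly NP-complete.
\end{corollary}

\begin{proof}
The pair $(S,\xi)$ is a certificate. Deciding whether $H$ has a $k$-clique is NP-complete~\cite{Karp}, and we may assume $k\geq3$ and $|F|\geq\binom k2$. Take the incidence graph with $a\equiv0$, $b\equiv qk$, $\Gamma=qg$ and $x\equiv c$. Since $k\leq g\leq k|F|$, Assumption~\ref{ass} holds, and all numbers are polynomially bounded. By Lemma~\ref{lem:clique}, the sets violating~\eqref{eq:robust} are exactly the edge sets of $k$-cliques.
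\end{proof}

Whether \Rob\ belongs to NP is not decided in~\cite{KSS}. To address this we use \emph{Clique Interdiction}: given $H=(V,F)$ and integers $k,r\geq0$, is there a set of at most $r$ vertices that meets every $k$-clique? This problem is $\Sigma_2^p$-complete~\cite{Rutenburg}, see also~\cite[Theorem~6]{GW}. It is the starting point of~\cite{CGK} as well, and the following theorem can be deduced from the multiset result there by multiplying $b$ and $\Gamma$ by $q$. Our contribution is the short direct proof.

\begin{theorem}
For every fixed $q\in\Z_{>0}$, \Rob\ is $\Sigma_2^p$-complete, even with polynomially bounded numbers. In particular, it is not in NP unless $\mathrm{NP}=\mathrm{coNP}$.
\end{theorem}

\begin{proof}
The question has the form $\exists x\,\forall(S,\xi)$ followed by a polynomial time test, so the problem lies in $\Sigma_2^p$.

Let $(H,k,r)$ be an instance of \emph{Clique Interdiction}. It is trivial if $k\leq1$, $|F|<\binom k2$ or $r\geq|V|$. For $k=2$ it is a vertex cover question, and the reduction of Theorem~\ref{thm:main} applies. In the remaining case take the incidence graph with $b_e=qk$ for $e\in F$. For each $v\in V$ add a location $v'$ and two regions $j_v,j_v'$ with
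\[
N(j_v)=\{v,v'\},\quad b_{j_v}=qg,
\qquad
N(j'_v)=\{v'\},\quad b_{j'_v}=q(g-c).
\]
Put $a\equiv0$, $\Gamma=qg$ and $B=g|V|+r$. Assumption~\ref{ass} holds because $\max_jb_j=\Gamma$, and all numbers are polynomially bounded.

Suppose that $x$ is a solution, and let $D=\{v\in V\colon x_v>c\}$. Applying~\eqref{eq:robust} to $\{j_v\}$ and $\{j'_v\}$ gives $x_v+x_{v'}\geq g$ and $x_{v'}\geq g-c$. For $v\in D$ we therefore have $x_v+x_{v'}\geq g+1$, and summing over $V$ yields $|D|\leq r$. Applying~\eqref{eq:robust} to the edge set of a $k$-clique $Q$ gives $x(Q)\geq g>ck$, so $Q$ meets $D$.

Conversely, let $D$ meet every $k$-clique, with $|D|\leq r$. Set $x_v=c+1$ for $v\in D$, $x_v=c$ for $v\in V\setminus D$, and $x_{v'}=g-c$ for all $v\in V$. Then $x(I)\leq B$ and all entries are at least $c$. We verify~\eqref{eq:robust}.
\begin{itemize}
\item[-] Let $S\subseteq F$. By Lemma~\ref{lem:clique} we need only consider the edge set of a $k$-clique. This clique meets $D$, so $x(N(S))\geq ck+1=g$.
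\item[-] Let $S\not\subseteq F$. Then $N(S)$ contains some $v'$. If it contains a second location, then $x(N(S))\geq(g-c)+c=g$. Otherwise $S=\{j_v'\}$, and the constraint holds with equality.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

\Rob\ is strongly NP-hard for every $q$ because it contains \emph{Vertex Cover}, with one scenario for each edge. Other demands on the same incidence graph give the hardness of the non-robust problem and of separation. One additional location and two additional regions per vertex give $\Sigma_2^p$-completeness.

\end{document}
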